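# On the Price of Hiding a String in Language Identification and Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) hides one record, but a sensitive string often appears in many records. We study the cost of hiding *every copy* of a string in the statistical model of language learning, where record-level privacy is known to be nearly free. For agnostic generation we prove an all-or-nothing law. For every countable collection, every fixed $\varepsilon$ and every $\delta\to0$, a string-private generator can have vanishing error only if a generator that ignores its data can. This holds even with a public witness window and mass floor. Yet with a public window, every positive error level is attainable under pure privacy. Without a window, the optimal worst-case error is exactly $1-\delta$. Realizable generation remains possible for every countable collection, with the number of distinct strings replacing the sample size in the exponent. We characterize the attainable exponents $c_j\in(0,1]$, one per language, for each collection. They are attainable for all collections exactly when $\sum_j c_j/(1+c_j)\le1$.

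## 1 Introduction

Differential privacy [Dwork et al., 2006] limits what a learner reveals about a single record. In text, the same address, password or message may be copied thousands of times. Duplicated strings are the ones that language models memorize most [Kandpal et al., 2022], and a record-level guarantee weakens with each copy [Brown et al., 2022].

Formal language learning began with identification in the limit [Gold, 1967]. Kleinberg and Mullainathan [2024] introduced generation, and Kalavasis et al. [2025] and Høgsgaard and Pabbaraju [2026] developed the realizable and agnostic statistical models. In these models the learner knows a countable collection $\mathcal C$ of languages and draws $n$ strings from an unknown distribution $\mathcal D$. There are two tasks:

- **Identification:** choose a language in $\mathcal C$ that covers nearly as much mass as the best one.
- **Generation:** produce a string of $\operatorname{supp}(\mathcal D)$ that is not in the sample.

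Li et al. [2026a,b] showed that both tasks keep exponential or nearly exponential rates under DP. Their generator scores a language by the smallest number of times that its first few strings occur. The score is stable because each such string of a correct language is repeated $\Theta(n)$ times. So the generator relies on exactly the strings that record-level privacy protects least. We therefore ask:

*What can be learned if all copies of any one string must be hidden?*

### 1.1 Main Results

Call an algorithm *string-private* if its output law barely changes when every copy of one string is blanked out. Let $v_n$ be the expected number of distinct strings in the sample. Table 1 gives the answer.

**Table 1: Error under record-level and string-level privacy.** Here $\varepsilon\le1$ is fixed and $r(n)=o(n)$ is arbitrary. The middle column lists upper bounds of Li et al. [2026b] and, in the second row, Mehrotra et al. [2026b]. The first three rows exclude collections that can be handled without data. The last row is a worst case over collections.

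| Task | Record-level $\varepsilon$-DP | String privacy |
|---|---|---|
| Identification | $e^{-r(n)}$ | $\Omega(1)$ for $\delta\to0$ |
| Realizable generation | almost exponential | $e^{-\Theta(\varepsilon v_n)}$ for $\delta=0$ |
| Agnostic generation, public window | $e^{-\Omega(\varepsilon n)}$ | any constant $\alpha>0$, but never $o(1)$, for $\delta\to0$ |
| Agnostic generation, no window | $e^{-r(n)}$ | exactly $1-\delta$ |

- **Realizable generation (Section 3).** Every countable collection has a pure string-private generator whose error is exponentially small in $v_n$. The learning curve thus follows the growth of the vocabulary, known as Heaps' law [Heaps, 1978]. It is stretched exponential for Zipf masses and polynomial for geometric masses. Our main tool tests infinitely many thresholds at once and avoids the usual factor $2$ of the exponential mechanism.
- **Agnostic generation (Section 4).** With a public window, a randomized pointer rule has error $\alpha+e^{-\Omega(n)}$ under pure string privacy, for any $\alpha>0$. With any constant $\delta>0$, its error is $e^{-\Omega(n)}$.
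- **Lower bounds (Section 5).** The constant $\alpha$ cannot be replaced by $o(1)$ unless the data are unnecessary (Theorem 5.2). Without a window, one collection defeats every generator, however large $\varepsilon$ is (Theorem 5.3). The realizable exponents are optimal for every collection, including their leading constants (Theorem 5.5).

**Why small error is possible and vanishing error is not.** In the agnostic model, a language is rejected because one of its strings is absent. Up to a factor $e^{\varepsilon h}$ in error, a private generator must treat a language with $h$ absent strings like an intact one. If error $\alpha$ is allowed, the generator may reject once $h$ passes a fixed limit. If the error must vanish, it has to tolerate every finite $h$. We show that no generator, private or not, can do that unless the task is trivial.

### 1.2 Related Work

**Private Language Learning.** The closest work is Li et al. [2026a]. Its extended version [Li et al., 2026b] shows that, without a public window, record-level pure DP can attain every rate $e^{-o(n)}$ but may lose the exponential rate. Mehrotra et al. [2026b] prove that every countable collection is privately generatable in the limit. For $k$ languages of closure dimension $d$ and failure probability $\beta$, they use $d+\widetilde O((k/\varepsilon)\log(1/\beta))$ examples, and they prove a lower bound of $d+\Omega(k/\varepsilon)$. Their upper bound meets the stronger requirement of continual release. For a single release, our results identify the sharp coefficient $(k-1)/\varepsilon$ of $\log(1/\beta)$ and extend to countable collections. Wang and Ye [2026] characterize private uniform generation from distinct examples. Both of these papers treat realizable data.

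Our feasibility condition (Definition 3.1) is a weighted relative of the condition for generation under constant noise in Mehrotra et al. [2026a]. The counting behind Proposition 3.4 resembles the Helly-type argument of Wang and Ye [2026].

**Protecting Repeated Content.** Hiding all occurrences of an item is the idea of element-level privacy [Asi et al., 2019]. Our definition applies it to the whole corpus, with each string as an element. Brown et al. [2022] argue for such secret-level guarantees, and Ganesh et al. [2025] train models that protect a given list of secrets. We know of no earlier rates or impossibility results for statistical language learning under this requirement.

**Techniques.** Our threshold mechanism combines the exponential mechanism [McSherry and Talwar, 2007], inverse sensitivity [Asi and Duchi, 2020], and the random thresholds used in replicable algorithms [Impagliazzo et al., 2022]. The pointer rule that we randomize is due to Høgsgaard and Pabbaraju [2026]. Lemma 5.1 adapts the locking sequences of Blum and Blum [1975] to distributions.

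## 2 Preliminaries

**Notation.** The universe is $\mathcal U=\{u_1,u_2,\dots\}$, and $\mathcal U_N=\{u_1,\dots,u_N\}$. The "first" strings of a set refer to this order. We write $K\subseteq^*K'$ when $K\setminus K'$ is finite. Logarithms are natural unless marked.

### 2.1 Language Identification and Generation

A collection $\mathcal C=(L_j)_{j\in I}$, with $I=\mathbb N$ or $I=[k]$, consists of infinite subsets of $\mathcal U$. For a sample $S\sim\mathcal D^n$, let $\langle S\rangle$ be its set of strings. Put $V_n=|\langle S\rangle|$ and
$$v_n=\mathbb E V_n\asymp\sum_x\min\{1,n\mathcal D(x)\}.$$
Dominated convergence gives $v_n=o(n)$. An algorithm is a sequence of randomized maps, one for each $n$. Its errors are
$$\mathrm{IdErr}(\mathcal A,\mathcal D,n)=\sup_{L\in\mathcal C}\mathcal D(L)-\mathbb E\,\mathcal D(\mathcal A(S)),\qquad \mathrm{GenErr}(\mathcal A,\mathcal D,n)=\Pr[\mathcal A(S)\notin\operatorname{supp}(\mathcal D)\setminus\langle S\rangle].$$

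A distribution is *realizable* if its support belongs to $\mathcal C$. A language is *good* for $\mathcal D$ if it lies in the support, and *bad* otherwise. The *witness index* is the least $w$ such that every bad language has a string in $\mathcal U_w\setminus\operatorname{supp}(\mathcal D)$.

Let $\mathcal P$ be the class of distributions that have a good language and a finite witness index. Høgsgaard and Pabbaraju [2026] give a non-private generator with error $e^{-\Omega(n)}$ on each $\mathcal D\in\mathcal P$.

Let $\mathcal P_{W,p}\subseteq\mathcal P$ consist of the distributions with witness index at most $W$ that give mass at least $p$ to each string of the first good language within $\mathcal U_W$. These are the *public window* and *mass floor* of Li et al. [2026a]. We allow $p=0$.

For an infinite set $R$, let $\mathrm{Draw}_n(R)$ be uniform on its first $2^n$ strings, as in Li et al. [2026a]. For every sample $S$,
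$$\Pr[\mathrm{Draw}_n(R)\notin\operatorname{supp}(\mathcal D)\setminus\langle S\rangle]\le\big(n+|R\setminus\operatorname{supp}(\mathcal D)|\big)2^{-n}.\tag{1}$$

### 2.2 String Privacy

Inputs lie in $(\mathcal U\cup\{\bot\})^n$, where the blank $\bot$ is not counted in $\langle S\rangle$. *Redacting* a string $x$ replaces all its copies by $\bot$. We write $S^{-x}$ for the result.

**Definition 2.1 (String Privacy).** An algorithm is *$(\varepsilon,\delta)$-string-private* if
$$\Pr[\mathcal A(S)\in F]\le e^\varepsilon\Pr[\mathcal A(S')\in F]+\delta$$
for every event $F$, whenever one of $S,S'$ is obtained from the other by redacting one string. If $\delta=0$, it is *$\varepsilon$-string-private*, or *pure*.

Our lower bounds allow algorithms to use counts and positions. Algorithms 1 and 2 read only $\langle S\rangle$ and $n$. Their pure versions are therefore also $2\varepsilon$-DP in the usual sense.

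**Lemma 2.2 (Group Privacy).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-string-private with $\varepsilon>0$, and put $\bar\delta=\delta/(e^\varepsilon-1)$. If $S$ and $S'$ are joined by at most $h$ redactions and inverse redactions, then*
$$\Pr[\mathcal A(S)\in F]+\bar\delta\le e^{\varepsilon h}\big(\Pr[\mathcal A(S')\in F]+\bar\delta\big).$$

*Proof.* For $h=1$ this is Definition 2.1. Iterate. ∎

## 3 String-Private Realizable Generation

**Score function design.** Fix weights $c=(c_j)\in(0,1]^I$. For a finite set $T$ of strings, define
$$q_j(T)=c_j|T\cap L_j|-|T\setminus L_j|.$$
Adding a string changes $q_j$ by at most $1$. If $\operatorname{supp}(\mathcal D)=L_j$, then $q_j(\langle S\rangle)=c_jV_n$.

We will generate from the intersection of all languages with a large score, so this intersection must be infinite. For finite $J\subseteq I$, let $L_J=\bigcap_{j\in J}L_j$, with $L_\varnothing=\mathcal U$. Call $J$ *conflicting* if $L_J$ is finite.

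**Definition 3.1 (Feasible Exponents).** The vector $c$ is *feasible* for $\mathcal C$ if every conflicting $J$ satisfies
$$B_J:=\sup_{T\text{ finite}}\ \min_{j\in J}q_j(T)<\infty.$$

For feasible $c$, Lemma A.1 gives offsets $b_j$ such that $\{j:q_j(T)>b_j\}$ is always finite and non-conflicting. Put $\psi_j=q_j-b_j$. The next lemma releases an approximation of this set.

**Lemma 3.2 (Private Thresholding).** *Let $0<\lambda<\varepsilon$. There are constants $\kappa\ge1$ and $M_j>0$, and an $\varepsilon$-string-private mechanism that maps $T$ to a finite non-conflicting set $\widehat J$, such that for all $T$ and $t\ge0$,*
$$\Pr\big[\exists j\notin\widehat J:\ \psi_j(T)>M_j+t\big]\le\kappa e^{-\lambda t}.$$

---
**Algorithm 1** Realizable generation

1. Compute $\widehat J$ from $T=\langle S\rangle$ by Lemma 3.2.
2. Let $t_\delta=\lambda^{-1}\log(\kappa(1+e^\varepsilon)/\delta)$, with $t_0=\infty$. If some $j\notin\widehat J$ has $\psi_j(T)>M_j+t_\delta$, replace $\widehat J$ by $\{j:\psi_j(T)>0\}$.
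3. Return $\mathrm{Draw}_n(L_{\widehat J})$.

---

**Theorem 3.3 (Realizable Generation).** *Let $c$ be feasible for $\mathcal C$, and let $0<\lambda<\varepsilon$. There are constants $a_j$, depending only on $\mathcal C,c,\lambda,\varepsilon$, with the following property. For every $\delta\in[0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-string-private. For every $n$ and every $\mathcal D$ with $L_j\subseteq\operatorname{supp}(\mathcal D)$,*
$$\mathrm{GenErr}\le\mathbb E\big[X\,\mathbf 1\{X\ge\delta\}\big]+n2^{-n},\qquad X=a_je^{-\lambda q_j(\langle S\rangle)}.$$
*In particular, $X=a_je^{-\lambda c_jV_n}$ when $\operatorname{supp}(\mathcal D)=L_j$.*

*Proof idea.* Draw a random threshold for each score. Weight each set $J$ by how far the scores must move to make $J$ the set of scores above threshold, and average the weights over the thresholds. A score is rarely near its threshold, so the total weight is almost exactly $1$ on every input. Normalizing then uses almost none of the privacy budget. Appendix A has the proofs for this section.

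Feasible vectors always exist. Those that work for all collections satisfy an inequality of Kraft type.

**Proposition 3.4 (Universally Feasible Exponents).** *A vector $c\in(0,1]^I$ is feasible for every collection indexed by $I$ if and only if*
$$\sum_{j\in I}\frac{c_j}{1+c_j}\le1.$$
*For $k\ge2$ languages, the largest common value is $c_j=1/(k-1)$.*

**Corollary 3.5 (Vocabulary Rate).** *For every countable collection and every $\varepsilon\in(0,1]$, some $\varepsilon$-string-private generator satisfies*
$$\mathrm{GenErr}\le a_j\exp\big(-\varepsilon v_n/(8j^2)\big)+n2^{-n}$$
*whenever $\operatorname{supp}(\mathcal D)=L_j$.*

If the $k$-th largest mass is of order $k^{-s}$ with $s>1$, then $v_n\asymp n^{1/s}$, and the pure rate is $\exp(-\Omega(\varepsilon n^{1/s}))$.

## 4 String-Private Agnostic Generation

In the agnostic model, almost all distinct strings may lie outside the good languages. The scores of Section 3 are then of no use, and we must look at absent strings.

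### 4.1 Generation with a Public Witness Window

**Pointer design.** The non-private rule follows the first unseen string of each language. One redaction can move this pointer arbitrarily far. However, it changes the *list of the first $M$ unseen strings* by at most one exchange. We therefore use a random entry of that list.

If $\mathcal C$ is finite, let $R_1,\dots,R_k$ be its languages. Otherwise, given a window $W$, choose one language $R_i$ for each distinct trace $L\cap\mathcal U_W$, so that $k\le2^W$.

---
**Algorithm 2** Randomized pointers, with parameters $M\in\mathbb N$ and $\alpha\in[0,1)$

1. For each $i\in[k]$, independently choose $r_i$ uniformly from the first $M$ strings of $R_i\setminus\langle S\rangle$.
2. Let $\hat i$ be the index whose $r_i$ comes last in $\mathcal U$, breaking ties by smallest index.
3. With probability $\alpha$, replace $\hat i$ by a uniform element of $[k]$.
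4. Return $\mathrm{Draw}_n(R_{\hat i})$.

---

**Theorem 4.1 (Every Positive Error Is Attainable).** *Consider the class $\mathcal P_{W,0}$, or all of $\mathcal P$ if $\mathcal C$ is finite. On each distribution in the class, Algorithm 2 has $\mathrm{GenErr}\le\alpha+e^{-\Omega(n)}$. Moreover:*

*(a) if $\alpha>0$ and $M\ge k^2/(\alpha\varepsilon)$, it is $\varepsilon$-string-private;*

*(b) if $\alpha=0$ and $M\ge k/\delta$, it is $(0,\delta)$-string-private.*

*Proof idea.* A language with infinitely many invalid strings keeps its whole list in a bounded prefix of $\mathcal U$. The list of a good language moves to infinity. Appendix B has the proofs for this section.

### 4.2 Generation with a Floor on the Whole Tail

It is tempting to let $M$ grow slowly with $n$ and send $\alpha$ to $0$. Section 5 shows that this fails, and so does every other method. Vanishing error does become possible with a public lower bound on the entire tail, however small that bound is.

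**Proposition 4.2 (Tail Floor).** *Let $\varphi:\mathcal U\to(0,1]$ be public and let $\varepsilon>0$. Some $\varepsilon$-string-private generator has $\mathrm{GenErr}\to0$ on every $\mathcal D$ for which there is an $L\in\mathcal C$ with $\mathcal D(u)\ge\varphi(u)$ for all but finitely many $u\in L$.*

## 5 Lower Bounds for String-Private Identification and Generation

### 5.1 Agnostic Generation

Both agnostic lower bounds rest on a lemma that does not involve privacy. A *stem* is a finite sequence $\sigma=(p_1,\dots,p_N)$ of nonnegative numbers with sum less than $1$. Its length is $|\sigma|=N$. A distribution *extends* $\sigma$ if it gives $u_t$ mass $p_t$ for all $t\le N$.

**Lemma 5.1 (Simultaneous Locking).** *Let $\sigma$ be a stem, $K_1,\dots,K_m$ infinite sets, $\mathcal A^1,\dots,\mathcal A^m$ generators, and $\beta\in(0,1)$. Suppose that for each $i$ and each $\mathcal D$ extending $\sigma$ with $K_i\subseteq^*\operatorname{supp}(\mathcal D)$, we have $\mathrm{GenErr}(\mathcal A^i,\mathcal D,n)\le\beta$ for all large $n$. Then there is a single finitely supported $\mathcal D^\circ$ extending $\sigma$ such that, for every $i$,*
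$$\liminf_{n\to\infty}\ \Pr_{S\sim(\mathcal D^\circ)^n}\big[\mathcal A^i(S)\in K_i\setminus\mathcal U_{|\sigma|}\big]\ge1-\beta.$$

*Proof.* Say that a stem $\tau$ *locks* $i$ if there is an $n_0$ such that $\mathrm{GenErr}(\mathcal A^i,\mathcal D,n)\le\beta$ for all $n\ge n_0$ and all $\mathcal D$ that extend $\tau$ and satisfy $K_i\setminus\mathcal U_{|\tau|}\subseteq\operatorname{supp}(\mathcal D)$. Here $n_0$ does not depend on $\mathcal D$.

**Step 1: every stem $\tau_0$ extending $\sigma$ has an extension that locks $i$.** Suppose not. We construct longer and longer stems $\tau_1,\tau_2,\dots$.

Since $\tau_{t-1}$ does not lock $i$, there are $n_t\ge t$ and $\mathcal D_t$ extending $\tau_{t-1}$ such that $K_i\setminus\mathcal U_{|\tau_{t-1}|}\subseteq\operatorname{supp}(\mathcal D_t)$ and $\mathrm{GenErr}(\mathcal A^i,\mathcal D_t,n_t)>\beta$.

Let $e_N$ be the probability, under $\mathcal D_t^{n_t}$, that the sample and the output both lie in $\mathcal U_N$ and the output is an error. This number depends only on the first $N$ masses of $\mathcal D_t$, and it increases to the generation error as $N\to\infty$. Choose $N>|\tau_{t-1}|$ with $e_N>\beta$ and $\mathcal D_t(\mathcal U_N)>1-1/t$. Let $\tau_t$ consist of the first $N$ masses of $\mathcal D_t$. It is a stem because $\mathcal D_t$ has infinite support.

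The stems $\tau_t$ together define a probability distribution $\mathcal D_\infty$ extending $\sigma$. It gives positive mass to all of $K_i\setminus\mathcal U_{|\tau_0|}$. Its error exceeds $\beta$ at every $n_t$, which contradicts the hypothesis.

**Step 2: lock all indices.** Apply Step 1 repeatedly to obtain successive extensions $\sigma^1,\dots,\sigma^m$ of $\sigma$, where $\sigma^i$ locks $i$. Let $\mathcal D^\circ$ extend $\sigma^m$ and put all remaining mass on $u=u_{|\sigma^m|+1}$.

Fix $i$ and write $K_i'=K_i\setminus\mathcal U_{|\sigma^i|}$. For $s\in(0,1)$, form $\mathcal D^s$ from $\mathcal D^\circ$ by spreading a fraction $s$ of the mass of $u$ over $K_i'$, giving every string of $K_i'$ a positive share. Then $\mathcal D^s$ extends $\sigma^i$ and has support $\operatorname{supp}(\mathcal D^\circ)\cup K_i'$. Hence, for all $n\ge n_0$ and all $s$,
$$\Pr_{S\sim(\mathcal D^s)^n}\big[\mathcal A^i(S)\in(\operatorname{supp}(\mathcal D^\circ)\cup K_i')\setminus\langle S\rangle\big]\ge1-\beta.$$
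The event does not depend on $s$. Fix $n$ and let $s\to0$. Since $\mathcal D^s\to\mathcal D^\circ$ in total variation, the same inequality holds under $\mathcal D^\circ$.

Finally, a sample from $\mathcal D^\circ$ contains its whole finite support with probability tending to $1$. In that case the event forces the output into $K_i'$. ∎

The *core* of $\mathcal D\in\mathcal P$ is the union of its good languages.

**Theorem 5.2 (All-or-Nothing Law).** *Let $\mathcal C$ be countable, let $\mathcal Q$ be $\mathcal P$ or a nonempty $\mathcal P_{W,p}$, let $\varepsilon>0$, and let $\delta_n\to0$. The following are equivalent.*

*(a) Some $(\varepsilon,\delta_n)$-string-private generator has $\mathrm{GenErr}\to0$ on every $\mathcal D\in\mathcal Q$.*

*(b) Any finitely many cores of distributions in $\mathcal Q$ have infinite intersection.*

*(c) Some generator that ignores its sample has, on every $\mathcal D\in\mathcal Q$, error at most $n2^{-n}$ for all large $n$.*

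*Proof.* Clearly (c) implies (a).

**(b) implies (c).** If $\mathcal D$ has witness index $w$, its good languages are those with $L\cap\mathcal U_w\subseteq\operatorname{supp}(\mathcal D)$. So the core is determined by $w$ and $\operatorname{supp}(\mathcal D)\cap\mathcal U_w$, and there are countably many cores. List them as $K_1,K_2,\dots$, with repetitions if needed. Return $\mathrm{Draw}_n(K_1\cap\dots\cap K_n)$ and apply (1).

**(a) implies (b).** Let $\mathcal A$ be as in (a), and let $K$ be the core of some $\mathcal D_0\in\mathcal Q$. We first show that
$$\mathrm{GenErr}(\mathcal A,\mathcal D,n)\to0\quad\text{for every }\mathcal D\text{ with }K\subseteq^*\operatorname{supp}(\mathcal D),\tag{2}$$
whether or not $\mathcal D$ belongs to $\mathcal Q$.

Let $w=W$ if $\mathcal Q=\mathcal P_{W,p}$, and otherwise let $w$ be the witness index of $\mathcal D_0$. Since $\mathcal D_0(\mathcal U\setminus\mathcal U_w)>0$, we can choose $N>w$ with
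$$K\setminus\mathcal U_N\subseteq\operatorname{supp}(\mathcal D)\qquad\text{and}\qquad\mathcal D(\mathcal U\setminus\mathcal U_N)<\mathcal D_0(\mathcal U\setminus\mathcal U_w).$$
Let $\mathcal D'$ agree with $\mathcal D_0$ on $\mathcal U_w$ and with $\mathcal D$ outside $\mathcal U_N$. Spread its remaining mass, which is positive, uniformly over $\mathcal U_N\setminus\mathcal U_w$.

Then $K\subseteq\operatorname{supp}(\mathcal D')$, so the good languages of $\mathcal D_0$ stay good. The bad ones keep their witnesses in $\mathcal U_w$, and the masses on $\mathcal U_w$ are unchanged. Thus $\mathcal D'\in\mathcal Q$.

Because $\mathcal D$ and $\mathcal D'$ agree outside $\mathcal U_N$, we can couple their samples $S,S'$ so that redacting all of $\mathcal U_N$ makes them equal. Put
$$G=\operatorname{supp}(\mathcal D)\setminus(\mathcal U_N\cup\langle S\rangle)=\operatorname{supp}(\mathcal D')\setminus(\mathcal U_N\cup\langle S'\rangle).$$
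With probability tending to $1$, the sample $S'$ contains $\operatorname{supp}(\mathcal D')\cap\mathcal U_N$, and then $G$ is the set of correct outputs on $S'$. So $\Pr[\mathcal A(S')\notin G]\to0$. Apply Lemma 2.2 conditionally on $(S,S')$, with $h=2N$:
$$\mathrm{GenErr}(\mathcal A,\mathcal D,n)\le\Pr[\mathcal A(S)\notin G]\le e^{2\varepsilon N}\big(\Pr[\mathcal A(S')\notin G]+\bar\delta_n\big)\to0.$$
This proves (2).

Now suppose that cores $K_1,\dots,K_m$ have their intersection inside some $\mathcal U_{N_0}$. By (2), Lemma 5.1 applies with all $\mathcal A^i=\mathcal A$, the zero stem of length $N_0$, and $\beta=1/(2m)$. Under $\mathcal D^\circ$, the output lies in all the sets $K_i\setminus\mathcal U_{N_0}$ with probability at least $1/2-o(1)$. Their intersection is empty, a contradiction. ∎

For a finite collection and $\mathcal Q=\mathcal P$, every language is a core, so (b) says that $\bigcap_jL_j$ is infinite. For every other finite collection, Theorems 4.1 and 5.2 show that the infimum of the worst-case asymptotic error under pure string privacy is $0$ and is not attained. Theorem 4.1(b) shows that the hypothesis $\delta_n\to0$ cannot be dropped.

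**Theorem 5.3 (No Window).** *There is a countable collection such that, for all $\varepsilon\ge0$ and $\delta\in[0,1)$, every generator that is $(\varepsilon,\delta)$-string-private for all large $n$ satisfies*
$$\sup_{\mathcal D\in\mathcal P}\ \limsup_{n\to\infty}\ \mathrm{GenErr}(\mathcal A,\mathcal D,n)\ge1-\delta.$$
*In particular, the supremum is $1$ if $\delta_n\to0$. For every collection, some $(0,\delta)$-string-private generator makes it at most $1-\delta$.*

*Proof.* For the last claim, run the generator of Høgsgaard and Pabbaraju [2026] on the nonblank entries with probability $\delta$, and otherwise output $u_1$.

For the lower bound, choose distinct strings $y_0,y_1,\dots$ and $z_1,z_2,\dots$. Choose pairwise disjoint infinite sets $K_1,K_2,\dots$ that avoid these strings. The collection consists of
$$L_{i,r}=\{y_i,z_1,\dots,z_i\}\cup(K_i\setminus\mathcal U_r),\qquad i,r\ge1.$$
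Suppose that the supremum is less than some $\beta<1-\delta$. Fix $m$. Let $\sigma$ be a stem long enough to cover $y_0,\dots,y_m,z_1,\dots,z_{m+1}$, with positive mass exactly on $y_0,z_1,\dots,z_m$. For $i\in[m]$, let $\pi_i$ exchange $y_0$ and $y_i$ and fix everything else.

Let $\mathcal D$ extend $\sigma$ with $K_i\subseteq^*\operatorname{supp}(\mathcal D)$. Then its image $\pi_i\mathcal D$ belongs to $\mathcal P$, for three reasons:

- $L_{i,r}$ is good for all but finitely many $r$;
- for $i'\le m$ with $i'\ne i$, every $L_{i',r}$ has the witness $y_{i'}$;
- for $i'>m$, every $L_{i',r}$ has the witness $z_{m+1}$.

So the generators $\mathcal A^i=\pi_i\circ\mathcal A\circ\pi_i$ satisfy the hypothesis of Lemma 5.1. For $S\sim(\mathcal D^\circ)^n$, it gives $\Pr[\mathcal A(\pi_iS)\in K_i]\ge1-\beta-o(1)$ for each $i\in[m]$.

The sample $S$ contains no $y_i$, so $(\pi_iS)^{-y_i}=S^{-y_0}$ for every $i\in[m]$. By privacy,
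$$\Pr[\mathcal A(S^{-y_0})\in K_i]\ge e^{-\varepsilon}(1-\beta-\delta)-o(1).$$
These $m$ events are disjoint, so $me^{-\varepsilon}(1-\beta-\delta)\le1$. This fails for large $m$. ∎

### 5.2 Realizable Generation

For a conflicting set $J$ and $j\in J$, let $F_j=\mathcal U\setminus(L_j\setminus L_J)$. The sets $F_j$ cover $\mathcal U$. If the support is $L_j$ and the sample contains $L_J$, then every output in $F_j$ is an error.

**Theorem 5.4 (The Vocabulary Rate Is Necessary).** *Let $J$ be conflicting, and let $\mathcal A$ be $(\varepsilon,\delta)$-string-private with $\varepsilon>0$. For each $n$ there is a $j\in J$ such that every $\mathcal D$ with support $L_j$ satisfies*
$$\mathrm{GenErr}\ge\mathbb E\Big[\mathbf 1\{L_J\subseteq\langle S\rangle\}\Big(\frac{e^{-\varepsilon V_n}}{|J|}-\bar\delta\Big)_+\Big]\ge\frac{e^{-\varepsilon v_n}}{|J|}-\bar\delta-\Pr[L_J\not\subseteq\langle S\rangle].$$

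*Proof.* Some $j\in J$ has $\Pr[\mathcal A(\bot^n)\in F_j]\ge1/|J|$. The sample is $V_n$ redactions away from $\bot^n$, so Lemma 2.2 gives the first inequality. The second follows from Jensen's inequality. ∎

The last probability is $e^{-\Omega(n)}$, and one index $j$ recurs for infinitely many $n$. So Corollary 3.5 has the right order in the exponent. If no set is conflicting, the data-free rule $\mathrm{Draw}_n(L_{I\cap[n]})$ already works.

We now determine the constants. Call $c\in(0,1]^I$ *attainable* at level $\varepsilon$ if, for every $\lambda\in(0,\varepsilon)$, some $\varepsilon$-string-private generator has
$$\mathrm{GenErr}=O\big(\mathbb E\,e^{-\lambda c_jV_n}\big)$$
for each $j$ and each $\mathcal D$ with support $L_j$. The implied constant may depend on $\mathcal D$.

**Theorem 5.5 (Exact Exponents).** *For every countable collection and every $\varepsilon>0$, a vector $c\in(0,1]^I$ is attainable if and only if it is feasible.*

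*Proof.* A feasible vector is attainable by Theorem 3.3, because $\mathbb Ee^{-\lambda c_jV_n}\ge e^{-o(n)}$ absorbs the term $n2^{-n}$.

Conversely, let $J$ be conflicting with $B_J=\infty$.

**The hard distributions.** Split $\mathcal U$ into finitely many cells according to membership in the languages $L_j$, $j\in J$. Choose $T$ whose scores $q_j(T)$, $j\in J$, all exceed the total size of the finite cells. Remove the strings of those cells from $T$. The remaining set $T_0$ meets only infinite cells. With $g=|T_0|$ and $g_j=|T_0\cap L_j|$, we have
$$c_jg_j>g-g_j\qquad(j\in J).\tag{3}$$
Take disjoint sets $T_1,T_2,\dots$, each with as many strings in each cell as $T_0$.

Let $S^*$ have $n$ independent entries. An entry is $\bot$ with probability $1/2$, and equals each string of $T_m$ with probability $2^{-m}/(2g)$, for $m\ge1$. Let $\nu_j$ give the $k$-th string of $L_j$ mass proportional to $2^{-k^2}$. Form $S_j$ from $S^*$ by replacing every entry outside $L_j$, including blanks, by an independent draw from $\nu_j$. Then $S_j$ is an i.i.d. sample from a fixed distribution with support $L_j$.

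By (3), we can fix $\zeta\in(0,1)$ so small that, for all $j\in J$,
$$(1+\zeta)(g-g_j)+2\zeta<(1-\zeta)^2c_jg_j.\tag{4}$$
Put $\ell=\log_2n$. Suppose that $\mathcal A$ attains the stated bound for $\lambda=(1-\zeta)\varepsilon$.

**Accuracy.** Except with probability at most $g\ell\exp(-n^\zeta/(2g))$, the sample $S^*$ contains every $T_m$ with $1\le m\le(1-\zeta)\ell$. In that case $|\langle S_j\rangle|\ge g_j\lfloor(1-\zeta)\ell\rfloor$. Also, $S_j$ contains $L_J$ except with probability $e^{-\Omega(n)}$. Hence
$$\Pr[\mathcal A(S_j)\in F_j]=O\big(e^{-\varepsilon(1-\zeta)^2c_jg_j\ell}\big).\tag{5}$$

**Privacy.** Let $Y_j$ be the set of the first $\lfloor\zeta\ell\rfloor$ strings of $L_j$. Let $\mathcal E$ be the event that $S^*$ avoids every $T_m$ with $m>(1+\zeta)\ell$ and that, for each $j\in J$, all draws from $\nu_j$ lie in $Y_j$. Then
$$\Pr[\mathcal E^c]\le n^{-\zeta}+O\big(n2^{-\zeta^2\ell^2}\big)\to0.$$
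On $\mathcal E$, redacting $Y_j$ and all strings outside $L_j$ from $S^*$ gives the same sequence as redacting $Y_j$ from $S_j$. Together these take at most $\big((1+\zeta)(g-g_j)+2\zeta\big)\ell$ steps.

By Lemma 2.2, (4) and (5), we get $\Pr[\mathcal E\text{ and }\mathcal A(S^*)\in F_j]\to0$ for each $j\in J$. The sets $F_j$ cover $\mathcal U$, so $\Pr[\mathcal E]\to0$, a contradiction. ∎

**Remark 5.6 (A Two-Language Example).** Li et al. [2026a, Remark 5.6] consider $\{1\}\cup3\mathbb N$ and $\{1\}\cup(3\mathbb N+1)$. Their two distributions put mass $3/4$ on $1$ and mass $2^{-k}/4$ on the $k$-th remaining string. The optimal record-level error is $e^{-\Theta(\varepsilon n)}$ for $\varepsilon\le1$.

Here $v_n\le\log_2n+O(1)$. So Theorem 5.4 forces string-private error $\Omega(n^{-\varepsilon/\log2})$ on one of the two, even for $\delta=n^{-2}$. Theorem 3.3 with $c=(1,1)$, together with the coverage estimate used for (5), gives $n^{-\lambda/\log2+o(1)}$ for each $\lambda<\varepsilon$.

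Both distributions lie in $\mathcal P_{4,1/8}$, and their cores share one string. On that whole class, Theorem 5.2 rules out vanishing error, although the record-level rate is still exponential.

### 5.3 Identification

**Proposition 5.7 (Identification Dichotomy).** *If every finite subset of $\bigcup_jL_j$ lies in some language, then an identifier that ignores its sample has $\mathrm{IdErr}\to0$ on every distribution. Otherwise, let $T\subseteq\bigcup_jL_j$ be a finite set contained in no language. Then for every $n$, every $(\varepsilon,\delta)$-string-private identifier has $\mathrm{IdErr}\ge e^{-\varepsilon}(1/|T|-\delta)$ on a point mass at some $x\in T$.*

*Proof.* In the first case, output a language containing $\mathcal U_n\cap\bigcup_jL_j$. Its error is at most $\mathcal D(\mathcal U\setminus\mathcal U_n)$.

In the second case, $\mathcal A(\bot^n)$ misses some fixed $x\in T$ with probability at least $1/|T|$. The sample $(x,\dots,x)$ is one redaction away from $\bot^n$. Under the point mass at $x$, an output that misses $x$ has error $1$. ∎

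## 6 Conclusion

The low price of record-level privacy in this model depends on repetition. When all copies of a string are hidden, realizable generation proceeds at the pace of the vocabulary. Agnostic generation with a window reaches every positive error level, but it reaches zero only when no data are needed. Without a window it can fail almost always.

These results are information-theoretic, and we have not optimized the constants $a_j$. The agnostic impossibility uses arbitrarily light tails, which Proposition 4.2 shows to be necessary. We leave open the optimal error of a given infinite collection without a window, and the protection of substrings and near-duplicates.

## Appendix A Proofs for Section 3

### A.1 Offsets

**Lemma A.1.** *If $c$ is feasible, there are numbers $b_j\ge j$ such that $\{j:q_j(T)>b_j\}$ is finite and non-conflicting for every finite $T$.*

*Proof.* For an inclusion-minimal conflicting set $J$, put $s_J=\lceil B_J/\min_{i\in J}c_i\rceil$. Note that $B_J\ge0$, by taking $T=\varnothing$. Let $b_j$ be the maximum of $j$ and the finitely many numbers $B_J+s_J$ with $\max J=j$.

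The set in question is finite because $q_j(T)\le|T|$. Suppose that it is conflicting. Then it contains a minimal conflicting set $J$. Let $j=\max J$. By minimality, $L_{J\setminus\{j\}}$ is infinite, so we can form $T'$ by adding $s_J$ new strings from it to $T$.

For $i\in J\setminus\{j\}$ we get $q_i(T')=q_i(T)+c_is_J>B_J$. Also $q_j(T')\ge q_j(T)-s_J>B_J$. This contradicts the definition of $B_J$. ∎

### A.2 Proof of Lemma 3.2

**The mechanism.** Put $\mu=(\lambda+\varepsilon)/2$, $\gamma=\varepsilon-\mu$ and $M_j=4^j/(\mu\gamma)$. Let $\mathcal J$ be the countable family of finite non-conflicting sets.

Let $\tau_j$ be independent and uniform on $[0,M_j]$, and put $J_\tau(T)=\{j:\psi_j(T)>\tau_j\}$. This is a subset of the set in Lemma A.1, so it belongs to $\mathcal J$. For $J\in\mathcal J$, define
$$\Delta_\tau(T,J)=\sup\Big(\{0\}\cup\{\tau_j-\psi_j(T):j\in J\}\cup\{\psi_j(T)-\tau_j:j\notin J\}\Big).$$
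This equals $0$ when $J=J_\tau(T)$. Otherwise it is the largest value of $|\psi_j(T)-\tau_j|$ over the finite set $J\triangle J_\tau(T)$. Set
$$w_T(J)=\mathbb E_\tau\,e^{-\mu\Delta_\tau(T,J)},\qquad Z_T=\sum_{J\in\mathcal J}w_T(J).$$
The mechanism outputs $J$ with probability $w_T(J)/Z_T$.

**The main estimate.** For fixed $\tau$, at most $2^{j-1}$ sets $J$ have $\max(J\triangle J_\tau(T))=j$. Each of them has $\Delta_\tau(T,J)\ge|\psi_j(T)-\tau_j|$. Therefore, for $t\ge0$,
$$\begin{aligned}
\mathbb E_\tau\sum_{J\ne J_\tau(T)}e^{-\mu\max\{t,\Delta_\tau(T,J)\}}
&\le\sum_j\frac{2^{j-1}}{M_j}\int_{\mathbb R}e^{-\mu\max\{t,|s|\}}\,ds\\
&=\sum_j\frac{2^j}{M_j}\Big(t+\frac1\mu\Big)e^{-\mu t}\ \le\ \gamma(1+\mu t)e^{-\mu t}.
\end{aligned}\tag{6}$$
The set $J_\tau(T)$ contributes exactly $1$ to the sum defining $Z_T$, for each $\tau$. So (6) with $t=0$ gives $1\le Z_T\le1+\gamma\le e^\gamma$.

**Privacy analysis.** Adding or removing a string changes each $\psi_j$, and hence $\Delta_\tau$, by at most $1$. Thus $w_T(J)$ changes by a factor of at most $e^\mu$. The normalizer changes by a factor of at most $e^\gamma$. Each output probability therefore changes by a factor of at most $e^{\mu+\gamma}=e^\varepsilon$.

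**Utility analysis.** Suppose that $J$ omits an index $j$ with $\psi_j(T)>M_j+t$. Then for every $\tau$ we have $J\ne J_\tau(T)$ and $\Delta_\tau(T,J)\ge t$. By (6) and $Z_T\ge1$, all such sets together have probability at most $\gamma(1+\mu t)e^{-\mu t}$. Since $\mu>\lambda$, this is at most $\kappa e^{-\lambda t}$ for a constant $\kappa\ge1$ that depends only on $\lambda$ and $\varepsilon$. ∎

### A.3 Proof of Theorem 3.3

**Privacy.** On every input, line 2 changes $\widehat J$ with probability at most $\eta=\kappa e^{-\lambda t_\delta}=\delta/(1+e^\varepsilon)$. So the output law is within total variation $\eta$ of that of an $\varepsilon$-string-private algorithm. Using this on both neighboring inputs gives privacy with additive term $\eta+e^\varepsilon\eta=\delta$.

**Utility.** Put $a_j=\kappa(1+e^\varepsilon)e^{\lambda(b_j+M_j)}$ and fix $T=\langle S\rangle$. Then
$$X=\kappa(1+e^\varepsilon)e^{-\lambda(\psi_j(T)-M_j)}.$$
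We claim that, after line 2, $\Pr[j\notin\widehat J]\le X\mathbf 1\{X\ge\delta\}$.

If $\psi_j(T)\le M_j$, then $X\ge1$ and the claim is trivial. Otherwise, apply Lemma 3.2 with $t$ increasing to $\psi_j(T)-M_j$. It shows that line 1 omits $j$ with probability at most $X$. Line 2 never removes $j$, because $\psi_j(T)>0$. Finally, if $X<\delta$, then $\psi_j(T)>M_j+t_\delta$, so line 2 ensures $j\in\widehat J$. This proves the claim.

When $j\in\widehat J$, the infinite set $L_{\widehat J}$ lies in the support. Apply (1) and average over $S$. ∎

### A.4 Proof of Proposition 3.4

Put $\rho_j=c_j/(1+c_j)$, so that
$$\frac{q_j(T)}{1+c_j}=\rho_j|T|-|T\setminus L_j|.$$

Suppose that $\sum_j\rho_j\le1$ and that $J$ is conflicting. Every string of $T\setminus L_J$ is missed by some $L_j$ with $j\in J$. Hence
$$\sum_{j\in J}\frac{q_j(T)}{1+c_j}\le|T|-|T\setminus L_J|\le|L_J|.$$
It follows that $B_J\le2|L_J|$.

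Conversely, suppose that a finite set $J$ has $\rho=\sum_{j\in J}\rho_j>1$. Partition $\mathcal U$ into infinite sets $P_j$, $j\in J$. Let $L_j=\mathcal U\setminus P_j$ for $j\in J$, and choose the other languages arbitrarily. Then $J$ is conflicting. If $T$ consists of $\lfloor m\rho_j\rfloor$ strings from each $P_j$, then
$$\frac{q_j(T)}{1+c_j}\ge\rho_j\big(m(\rho-1)-|J|\big).$$
The right side tends to infinity with $m$, so $B_J=\infty$. ∎

### A.5 Proof of Corollary 3.5

Take $\lambda=\varepsilon/2$ and $c_j=1/(j^2+j-1)\ge1/(2j^2)$. Then $c_j/(1+c_j)=1/(j(j+1))$, so $c$ is feasible by Proposition 3.4.

The counts $N_x$ of the strings in an i.i.d. sample are negatively associated [Dubhashi and Ranjan, 1998]. In particular, $\mathbb E\prod_xf_x(N_x)\le\prod_x\mathbb Ef_x(N_x)$ for finitely many nonnegative nonincreasing functions $f_x$. Apply this with $f_x(N)=e^{-s\mathbf 1\{N\ge1\}}$ for $x\in\mathcal U_m$, and let $m\to\infty$. For $0<s\le1$ this gives
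$$\mathbb Ee^{-sV_n}\le\exp\big(-(1-e^{-s})v_n\big)\le e^{-sv_n/2}.$$
Use $s=\lambda c_j$ in Theorem 3.3 with $\delta=0$. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Privacy.** A redaction changes each of the $k$ lists by at most one exchange. So it changes the joint law of $(r_1,\dots,r_k)$, and hence the law of $\hat i$, by at most $k/M$ in total variation. This proves (b).

For (a), every value of $\hat i$ has probability at least $\alpha/k$ after line 3. Its probability therefore changes by a factor of at most $1+k^2/(\alpha M)\le e^\varepsilon$. Line 4 does not read the sample.

**Utility.** Some $R_{i_0}$ is good. This is immediate for finite $\mathcal C$. With a window, take the representative that has the same trace as a good language. It has no witness in $\mathcal U_W$, so it is good.

Choose $N$ so that every $R_i\not\subseteq^*\operatorname{supp}(\mathcal D)$ has at least $M$ strings in $\mathcal U_N\setminus\operatorname{supp}(\mathcal D)$. These strings are never sampled, so $r_i\in\mathcal U_N$ for each such $i$.

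Except with probability $e^{-\Omega(n)}$, the sample contains the finite set $R_{i_0}\cap\mathcal U_N$. Then $r_{i_0}\notin\mathcal U_N$, so line 2 selects a language with only finitely many invalid strings. Line 3 changes the selection with probability at most $\alpha$. By (1), the final draw adds error at most $(n+O(1))2^{-n}$. ∎

### B.2 Proof of Proposition 4.2

Choose $N_n\to\infty$ so slowly that $\sum_{u\in\mathcal U_{N_n}}e^{-n\varphi(u)}\to0$. Let $m_i=|(L_i\cap\mathcal U_{N_n})\setminus\langle S\rangle|$. Select $i$ with probability proportional to $2^{-i}e^{-\varepsilon m_i/2}$, and return $\mathrm{Draw}_n(L_i)$.

A redaction changes each $m_i$ by at most $1$. So each weight and the normalizer change by a factor of at most $e^{\varepsilon/2}$, and the generator is $\varepsilon$-string-private.

Let $L_j$ satisfy the floor with $h$ exceptions. With probability tending to $1$ we have $m_j\le h$, and then the normalizer is at least $2^{-j}e^{-\varepsilon h/2}$. Put $H_i=L_i\setminus\operatorname{supp}(\mathcal D)$, so that $m_i\ge|H_i\cap\mathcal U_{N_n}|$. By (1),
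$$\mathrm{GenErr}\le o(1)+2^je^{\varepsilon h/2}\sum_i2^{-i}\,e^{-\varepsilon|H_i\cap\mathcal U_{N_n}|/2}\,\min\big\{1,(n+|H_i|)2^{-n}\big\}.$$
If $H_i$ is infinite, the exponential factor tends to $0$. If $H_i$ is finite, the last factor does. The $i$-th term is at most $2^{-i}$, so the sum tends to $0$ by dominated convergence. ∎
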